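# A short proof of the risk bound for the nonnegative garrote estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nonnegative (nn) garrote of Breiman (1995) selects variables and shrinks their coefficients in a single step. Mohammadi and van de Geer showed that, for an orthogonal design and threshold $\lambda=c\sqrt{\log n/n}$, its mean square error on the unit $\ell_\rho$ ball is at most a multiple of $\lambda^{2-\rho}$, provided $1<\rho<2$ and $c>\sqrt8$. We prove this with one Lipschitz estimate and one Gaussian integral, without distinguishing small from large coefficients. The proof gives an explicit constant and covers all $0<\rho<2$ and $c\ge\sqrt{2-\rho}$. This range of $c$ cannot be enlarged.

## 1. Introduction.

Least squares estimates are often improved by discarding variables, as in subset selection, or by shrinking coefficients, as in ridge regression. The nn-garrote of Breiman (1995) does both. It multiplies each least squares coefficient by a nonnegative factor, which depends on the data and may be zero.

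We work in the model

$$y_i=\sum_{j=1}^m\beta_jx_{ij}+\epsilon_i,\quad i=1,\dots,n,\qquad X^TX=nI,\tag{1}$$

with independent $N(0,1)$ errors and $n\ge2$. The matrix $X$ has rank $m$, so $m\le n$. The least squares estimator is $\hat\beta=X^Ty/n=\beta+Z$, where $Z\sim N(0,I/n)$. The nn-garrote estimator with threshold $\lambda>0$ is

$$\hat\beta_{j,G}=g(\beta_j+Z_j),\qquad g(t)=\Big(1-\frac{\lambda^2}{t^2}\Big)^+t,\quad g(0)=0.$$

The main theorem of Mohammadi and van de Geer states that

$$E\sum_{j=1}^m(\hat\beta_{j,G}-\beta_j)^2\le k\lambda^{2-\rho}\tag{2}$$

for a finite constant $k$, when $\sum_j|\beta_j|^\rho\le1$, $1<\rho<2$ and $\lambda=c\sqrt{\log n/n}$ with $c>\sqrt8$. Their argument treats $|\beta_j|\le\lambda/2$ and $|\beta_j|>\lambda/2$ separately, splits the first case further by signs, and studies the asymptotics of two Gaussian integrals.

Bounds of this type are classical, and two other routes to them are known. The first analyses the risk function of one coordinate, proving one bound useful for small coefficients and another for large ones. Donoho and Johnstone (1994a) did this for soft and hard thresholding, and we take from them the idea of comparing the risk with its value at zero. Gao (1998) gave an oracle inequality for the garrote. Cai (1999) obtained one from Stein's unbiased risk formula for blockwise James–Stein rules, which have the garrote's form when the blocks have size one. Antoniadis and Fan (2001) and She (2009) cover wider classes of rules.

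The second route, the shortest we know, bounds the error before taking expectations, in the manner of Delyon and Juditsky (1996); see also Rigollet and Hütter (2023). For a coefficient $b$ and noise $z$, one examines three cases: large noise, small noise with a small coefficient, and small noise with a large coefficient. This gives

$$|g(b+z)-b|\le3\min(|b|,\lambda/2)+3|z|\,1(|z|>\lambda/2),$$

and one then estimates a truncated Gaussian moment. The result closest in form to ours is in Jiang and Zhang (2013, Section 3.2). For threshold rules with Lipschitz constant $\kappa<2$, they bound the risk by $b^2$ plus $\kappa^2/(2-\kappa)^2$ times the soft thresholding risk at zero. The garrote has $\kappa=2$.

Here we remove the case analysis. The amount $t-g(t)$ that the garrote subtracts is bounded and 1-Lipschitz, and a single increment of this function measures the whole effect of the coefficient on the error. For soft thresholding these two properties are familiar, since the amount subtracted is the projection on $[-\lambda,\lambda]$. For general rules, She (2009) discusses $t-g(t)$ as the $\psi$-function of an M-estimator. We have not seen it used as in Lemma 1 below, and this use is our contribution. The proof relies on none of the results just mentioned.

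## 2. Mean square error of the nonnegative garrote estimator.

We begin with a single coordinate. The first lemma compares the error at a coefficient $b$ with the error at zero, for the same noise $z$.

**Lemma 1.** *For all real $b$ and $z$,*

$$|g(b+z)-b-g(z)|\le\min(|b|,2\lambda).$$

**Proof.** The function $h(t)=t-g(t)$ equals $t$ on $[-\lambda,\lambda]$ and $\lambda^2/t$ elsewhere. It is continuous, $|h|\le\lambda$, and $|h'|\le1$ away from $\pm\lambda$. The left side equals $|h(z)-h(b+z)|$, and is therefore at most $|b|$ and at most $2\lambda$. □

It remains to bound the error at zero.

**Lemma 2.** *If $W\sim N(0,1/n)$, then $E\,g(W)^2\le\frac4n e^{-n\lambda^2/2}$.*

**Proof.** Let $\varphi$ be the density of $W$ and let $u\ge0$. Lemma 1 with $z=\lambda$ and $b=u$ gives $|g(\lambda+u)|\le2u$. Also $\varphi(\lambda+u)\le e^{-n\lambda^2/2}\varphi(u)$, because $(\lambda+u)^2\ge\lambda^2+u^2$. As $g$ is odd and vanishes on $[-\lambda,\lambda]$,

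$$E\,g(W)^2=2\int_0^\infty g(\lambda+u)^2\varphi(\lambda+u)\,du\le8e^{-n\lambda^2/2}\int_0^\infty u^2\varphi(u)\,du=\frac4n e^{-n\lambda^2/2}.\qquad\square$$

We now add the coordinates over an $\ell_\rho$ ball, the parameter space for which Donoho and Johnstone (1994b) developed the minimax theory of thresholding.

**Theorem 1.** *In model (1), let $\sum_{j=1}^m|\beta_j|^\rho\le1$ with $0<\rho<2$, and let $\lambda=c\sqrt{\log n/n}$ with $c\ge\sqrt{2-\rho}$. Then*

$$E\sum_{j=1}^m(\hat\beta_{j,G}-\beta_j)^2\le k\lambda^{2-\rho},\qquad k=8+8(c^2\log2)^{\rho/2-1}.$$

*In particular, (2) holds with $k=16$ whenever $c\ge\sqrt2$.*

**Proof.** By Lemma 1,

$$\hat\beta_{j,G}-\beta_j=g(Z_j)+r_j,\qquad r_j^2=|r_j|^\rho|r_j|^{2-\rho}\le|\beta_j|^\rho(2\lambda)^{2-\rho}.\tag{3}$$

Use $(x+y)^2\le2x^2+2y^2$ and sum over $j$. By Lemma 2 and $m\le n$,

$$E\sum_{j=1}^m(\hat\beta_{j,G}-\beta_j)^2\le2m\,E\,g(Z_1)^2+2(2\lambda)^{2-\rho}\le8n^{-c^2/2}+8\lambda^{2-\rho}.$$

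Finally, $n^{-c^2/2}\le n^{\rho/2-1}=(c^2\log n)^{\rho/2-1}\lambda^{2-\rho}$, and $\log n\ge\log2$. □

This completes the proof of (2), with a constant independent of $n$, $m$ and $\beta$. We end with a consequence and a converse.

**Corollary 1.** Under the conditions of Theorem 1, with $c$ and $\rho$ fixed, Markov's inequality gives

$$P(\|\hat\beta_G-\beta\|_2>\delta)\le k\lambda^{2-\rho}/\delta^2\to0\qquad(n\to\infty)$$

for every $\delta>0$. Hence the nn-garrote is consistent in Euclidean norm, uniformly over the ball and over $m\le n$.

**Remark 1.** The condition $c\ge\sqrt{2-\rho}$ cannot be weakened. Take $m=n$ and $0<c<\sqrt{2-\rho}$. By (3), $g(Z_j)^2\le2(\hat\beta_{j,G}-\beta_j)^2+2r_j^2$. Thus every $\beta$ in the ball satisfies

$$E\sum_{j=1}^n(\hat\beta_{j,G}-\beta_j)^2\ge\frac n2E\,g(Z_1)^2-(2\lambda)^{2-\rho}.$$

Put $\tau=\sqrt n\,\lambda=c\sqrt{\log n}$. Since $g(t)\ge t-\lambda$,

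$$nE\,g(Z_1)^2\ge P(\tau+1\le\sqrt nZ_1\le\tau+2)\ge\frac{e^{-(\tau+2)^2/2}}{\sqrt{2\pi}}=n^{-c^2/2+o(1)}.$$

On the other hand, $\lambda^{2-\rho}=n^{-(2-\rho)/2+o(1)}$. The ratio of the mean square error to $\lambda^{2-\rho}$ therefore tends to infinity, uniformly over the ball.

## References

Antoniadis, A. and Fan, J. (2001), Regularization of wavelet approximations. *J. Amer. Statist. Assoc.*, **96**, 939–967.

Breiman, L. (1995), Better subset regression using the nonnegative garrote. *Technometrics*, **37**, 373–384.

Cai, T. T. (1999), Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.*, **27**, 898–924.

Delyon, B. and Juditsky, A. (1996), On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.*, **3**, 215–228.

Donoho, D. L. and Johnstone, I. M. (1994a), Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, **81**, 425–455.

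Donoho, D. L. and Johnstone, I. M. (1994b), Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, **99**, 277–303.

Gao, H.-Y. (1998), Wavelet shrinkage denoising using the non-negative garrote. *J. Comput. Graph. Statist.*, **7**, 469–488.

Jiang, W. and Zhang, C.-H. (2013), Adaptive threshold estimation by FDR. arXiv:1312.7840.

Mohammadi, L. and van de Geer, S., On nonnegative garrote estimator in a linear regression model. Manuscript.

Rigollet, P. and Hütter, J.-C. (2023), High-dimensional statistics. Lecture notes, arXiv:2310.19244.

She, Y. (2009), Thresholding-based iterative selection procedures for model selection and shrinkage. *Electron. J. Statist.*, **3**, 384–415.
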